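# Regression and Matrix Products in Several Passes over a Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarkson and Woodruff determined how many bits are needed to solve a least-squares problem, or to approximate a matrix product, in one pass over a turnstile stream. We ask what each further pass is worth. For every fixed number $p$ of passes, we find the space complexity of both problems up to a constant factor. The lower bounds apply to arbitrary randomized algorithms and include the word-size factor. Below, $A$ is $n\times d$ and $B$ is $n\times d'$.

1. (Linear Regression) Finding $x$ with $\|Ax-b\|\le(1+\epsilon)\min_{x'}\|Ax'-b\|$ in $p$ passes takes
$$\Theta\big((d^2\epsilon^{-1/\lceil p/2\rceil}+d/\epsilon)\log(nd)\big)$$
bits. Thus a second pass saves at most a constant factor, while a third replaces $d^2/\epsilon$ by $d^2/\sqrt\epsilon+d/\epsilon$.

2. (Passes for Given Space) With $O(M\log(nd))$ bits, for any $M\ge d^2$, the optimal number of passes for regression is
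$$\Theta\left(1+\frac d{\epsilon M}+\frac{\log(1/\epsilon)}{\log\big((M/d^2)\log(1/\epsilon)\big)}\right).$$

3. (Matrix Product) For $d\le d'$ and $p\ge2$, finding $C$ with $\|A^TB-C\|\le\epsilon\|A\|\|B\|$ takes
$$\Theta\big(\min\{d,\epsilon^{-2}\}(d'+\epsilon^{-2})\log(nd')\big)$$
bits.

The main tool is a bound on how far a multi-pass algorithm can shrink the covariance of a sum of random sign vectors.

## 1 Introduction

Clarkson and Woodruff [CW09], building on Sarlós [Sar06], showed that the sign sketch $S^TA$ is an optimal one-pass summary for matrix product and regression. They also studied several passes for low-rank approximation, but not for these two problems. Their lower bounds for the two problems come from augmented indexing, which becomes easy once the second player may speak. Those arguments therefore say nothing about a second pass.

There is reason to expect a second pass to help with regression. One pass gives a rough solution and a preconditioner, and the natural next step is to correct the solution using its residual. However, the correction needs a multiplication by $A$ followed by a multiplication by $A^T$. When entries arrive in arbitrary order, the obvious implementation spends a pass on each. We prove that no algorithm avoids this cost, and we determine the resulting tradeoff.

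### 1.1 Results and Related Work

We write $\|\cdot\|$ for the Frobenius and Euclidean norms, and $\|\cdot\|_2$ for the spectral norm. Throughout, $\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$, and $d_0$ is a large absolute constant. Algorithms must succeed with probability $2/3$.

**Problem 1.1. Linear Regression.** *A stream defines an $n\times d$ matrix $A$ and a vector $b$, where $d\ge d_0$ and $n\ge d/\epsilon$. With $\Delta:=\min_{x'}\|Ax'-b\|$, find $x$ such that $\|Ax-b\|\le(1+\epsilon)\Delta$.*

The two ends of the tradeoff were known. One pass takes $\Theta(d^2\epsilon^{-1}\log(nd))$ bits [CW09]. For additively shared input and unrestricted interaction, Li, Lin and Woodruff [LLW23] showed that $\tilde\Theta(d^2+d/\epsilon)$ bits per server are necessary and sufficient. Their protocol runs $O(\log(1/\epsilon))$ iterations.

Other lower bounds concern $d$ and the word size. Vempala, Wang and Woodruff [VWW20] showed that the solution of a consistent system can itself require $\Omega(d^2)$ words; see also [DKS19, GLP+24]. For underdetermined ridge regression, Kacham and Woodruff [KW22] give algorithms with few passes, and lower bounds within a framework of oblivious sketches. We know of no earlier lower bound for Problem 1.1, with two or more passes, in which $d^2$ is multiplied by a power of $1/\epsilon$.

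Theorem 3.3 gives such a bound for every $p$, and Corollary 3.2 matches it for every fixed $p$. When $p$ grows, our two space bounds differ by a factor polynomial in $p$. This gap is small enough that the number of passes is determined, up to a constant factor, for every space budget (Corollary 3.5). For example, if $d\ge1/\epsilon$, then $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ passes are necessary and sufficient to work in $O(d^2)$ words.

Apart from the logarithmic factor, the lower bound holds even when each entry appears once and the input arrives column by column (Theorem 3.6). For row-by-row input, one pass and $O(d^2)$ words suffice to form the normal equations.

The iteration in our upper bound is standard: it preconditions with a sketch [RT08, PW16] and, like [LLW23], also sketches the residual. We add a schedule for the passes, and a way to store the residual in short words however ill-conditioned $A$ is. The lower bounds are the main contribution.

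**Problem 1.2. Matrix Product.** *A stream defines an $n\times d$ matrix $A$ and an $n\times d'$ matrix $B$, where $1\le d\le d'$, $d'\ge d_0$ and $n\ge\epsilon^{-2}$. Find $C$ such that $\|A^TB-C\|\le\epsilon\|A\|\|B\|$.*

Here the pattern is different. By Theorems 2.1 and 2.2, a second pass can help when the factors have very different widths, and any fixed number of later passes saves only a constant factor. If $d=\Theta(d')$, the one-pass sketch of [CW09] remains optimal for every fixed $p$.

| Space in bits | Model | Source |
|---|---|---|
| | **Product** | |
| $\Theta(d'\epsilon^{-2}\log(nd'))$ | 1 pass | [CW09] |
| $\Theta(\min\{d,\epsilon^{-2}\}(d'+\epsilon^{-2})\log(nd'))$ | $p\ge2$ passes | 2.1, 2.2 |
| | **Regression** | |
| $\Theta(d^2\epsilon^{-1}\log(nd))$ | 1 pass | [CW09] |
| $\Theta((d^2\epsilon^{-1/\lceil p/2\rceil}+d/\epsilon)\log(nd))$ | $p$ passes | 3.2, 3.3 |
| $\Omega(d^2\epsilon^{-1/\lceil p/2\rceil}+d/\epsilon)$ | $p$ passes, column-wise | 3.6 |

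Figure 1: Bounds for fixed $p$. Updates are turnstile except in the last row.

### 1.2 Techniques for the Lower Bounds

Let $q=\lceil p/2\rceil$. We build a well-conditioned regression problem in which one part of the solution is close to a multiple of
$$X_q^TY_q\cdots X_1^TY_1g.$$
The $X_i$ and $Y_i$ are random $m\times h$ matrices, with $h$ about $d/p$. Each pair shrinks the squared length by a factor of about $h/m$. The product therefore affects the objective by an $\epsilon$ fraction when $m\approx h\epsilon^{-1/q}$.

We stream the factors from left to right, so that $g$ comes last. As in pointer chasing [NW93, GM08], an algorithm that cannot store a factor should advance by only one factor per pass. Here, however, the pointers are dense vectors, and the algorithm needs them only approximately. We measure what it knows by how far a conditional covariance falls short of the unconditional one. This shortfall grows only additively along a product.

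To obtain the factor $\log(nd)$, we present each entry as a sum of $T$ random signs. Braverman, Garg and Woodruff [BGW20] proved that computing the majority of $T$ signs takes $\Omega(\log T)$ bits. Braverman et al. [BGL+24] extended this to $p<\log T$ passes and $N<T^c$ counters, for success probability near one. We take from these works the idea of charging information to many time scales, which also appears in [BZ25].

Our application needs a different conclusion. The covariance must be almost entirely preserved, for any $N$, including in directions chosen by the algorithm. Lemma 1.5 proves this directly.

### 1.3 Notation and Terminology

For a symmetric matrix $H$, let $H_+$ be its positive part and $H^-$ its pseudo-inverse. A *test* is a symmetric matrix $Q$ with $0\preceq Q\preceq I$. Since $\operatorname{tr}H_+=\max_Q\operatorname{tr}(QH)$, the function $\operatorname{tr}H_+$ is monotone and subadditive. We treat matrices as vectors when taking covariances. Information is measured in nats.

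We use three known facts.

**(F1)** If $S$ is a 4-wise independent sign matrix with $m$ columns, then $\mathbf E\|A^TSS^TB/m-A^TB\|^2\le2\|A\|^2\|B\|^2/m$ [Sar06], [CW09, (1)].

**(F2)** If $V$ has $k$ orthonormal columns and $0<\gamma<1$, there is $m=O(k/\gamma^2)$ such that an $O(k)$-wise independent sign matrix $R$ with $m$ columns satisfies $\|V^TRR^TV/m-I\|_2\le\gamma$ with probability at least $9/10$. This is [CW09, Theorem 2.2], applied with failure probability $9^{-k}/10$ to each point of a $1/4$-net.

**(F3)** Let $G$ be $m\times k$, with $m\ge k$, and let its entries be independent sums of random signs, scaled to variance one. Then $\|G^TG/m-I\|_2\le C_0\sqrt{k/m}$ with probability at least $1-2e^{-k}$, for an absolute constant $C_0\ge1$ [Ver18, Theorem 4.6.1].

We also use that a linear combination of random signs with variance one has fourth moment at most $3$.

### 1.4 Bit Complexity

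Updates are integers. Their number and magnitudes are at most $(nd)^C$, or $(nd')^C$ for products, where $C\ge3$ is fixed. Space is the number of bits kept from one update to the next, or from one pass to the next. The output is computed from the final state.

As in [CW09], exact computation is allowed between passes. Our upper bounds count everything carried into a pass, including random seeds. Our lower bounds allow free randomness, and transitions that depend on the position in the stream.

### 1.5 Information and Covariance

Our hard streams are random. By averaging, we may assume that the algorithm is deterministic, has $s$-bit states, and succeeds with probability at least $2/3$ over the stream.

A *block* of dimension $N$ and length $T$ consists of $T$ consecutive *steps*. Step $i$ adds an independent uniform vector $\xi_i\in\{-1,1\}^N$ to $N$ specified entries of the input. The *value* of the block is $Z=T^{-1/2}\sum_i\xi_i$. Every hard stream consists of independent blocks, together with fixed updates that we merge into adjacent steps.

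**Lemma 1.3.** *Cut the stream into segments of whole steps. Let $F$ list the states at all segment boundaries up to some fixed moment. Given $F$, the segments are independent. The law of each segment given $F$ equals its law given only its own entry and exit states in its completed traversals.*

*Proof.* The event $F=f$ is an intersection of events, one per segment. Each says that the segment takes its listed entry states to its listed exit states. Conditioning a product distribution on such an event conditions each factor separately. □

Call $Z\in\mathbb R^N$ *isotropic with variance $\sigma^2$* if $\mathbf EZ=0$ and $\mathbf EZZ^T=\sigma^2I$. Its *deficit* given $F$ is
$$\operatorname{def}(Z\mid F):=\mathbf E\operatorname{tr}\big(\sigma^2I-\operatorname{Cov}(Z\mid F)\big)_+.$$
Equivalently,
$$\operatorname{def}(Z\mid F)=\max_{Q,\mu}\mathbf E\big[\sigma^2\operatorname{tr}Q-(Z-\mu)^TQ(Z-\mu)\big],\tag{1}$$
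where the test $Q$ and the vector $\mu$ are functions of $F$.

**Lemma 1.4.** *The following hold for isotropic vectors in $\mathbb R^N$.*

*(a) If $F$ is a function of $F'$, then $\operatorname{def}(Z\mid F)\le\operatorname{def}(Z\mid F')$.*

*(b) If the test $Q$ is a function of $F$, then $\mathbf EZ^TQZ\le\sigma^2\mathbf E\operatorname{tr}Q+\operatorname{def}(Z\mid F)$.*

*(c) If the $Z_i$ are independent, and also independent given $F$, then $\operatorname{def}(\sum_iZ_i\mid F)\le\sum_i\operatorname{def}(Z_i\mid F)$.*

*(d) If $Z_1,Z_2$ are independent with variances $\sigma_1^2,\sigma_2^2$, then*
$$\operatorname{def}(Z_1+Z_2\mid F)\le\operatorname{def}(Z_1\mid F)+N(\sigma_2^2+2\sigma_1\sigma_2).$$

*Proof.* Part (a) is immediate from (1). For (b), use $I-Q$ and $\mu=0$ in (1), together with $\mathbf E\|Z\|^2=\sigma^2N$. In (c), both the variances and the conditional covariances add.

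For (d), put $\tilde Z_i=Z_i-\mathbf E[Z_i\mid F]$. Every test satisfies
$$(\tilde Z_1+\tilde Z_2)^TQ(\tilde Z_1+\tilde Z_2)\ge\tilde Z_1^TQ\tilde Z_1-2\|\tilde Z_1\|\|\tilde Z_2\|.$$
Now apply (1), Cauchy–Schwarz, and $\mathbf E\|\tilde Z_i\|^2\le\sigma_i^2N$. □

The space bound enters our arguments only through the next lemma, which is proved in Appendix A.

**Lemma 1.5.** *Let $1/\eta$ be a positive integer, $K=(12/\eta)^2$, and $T=K^L$ for an integer $L\ge0$. Let $Z$ be the value of a block of dimension $N$ and length $T$. Let $F$ list the states of a $p$-pass algorithm on entering and leaving the block, in all passes. If*
$$ps\le(\eta/64)^2N(L+1),$$
*then $\operatorname{def}(Z\mid F)\le\eta N$.*

## 2 Matrix Products

### 2.1 Upper Bounds

**Theorem 2.1.** *Problem 1.2 can be solved in two passes with $O(\min\{d,\epsilon^{-2}\}(d'+\epsilon^{-2})\log(nd'))$ bits.*

*Proof.* By (F1) and Markov's inequality, it suffices to compute $A^TSS^TB$ with $m=\lceil6/\epsilon^2\rceil$. If $d\ge\epsilon^{-2}$, keep both $S^TA$ and $S^TB$. Otherwise keep $S^TA$ in the first pass. The desired matrix is then a known linear function of $B$, and the second pass accumulates it in $dd'$ counters. □

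### 2.2 Lower Bounds for Matrix Product

**Theorem 2.2.** *Every $p$-pass algorithm for Problem 1.2 uses*
$$\Omega\big(\min\{d,\epsilon^{-2}\}(d'+\epsilon^{-2})\log(nd')/p\big)$$
*bits, with an absolute implied constant.*

The main step is the following lemma, which we also use for regression.

**Lemma 2.3.** *Let $\eta=1/200$ and $T=2400^{2L}$. Suppose the stream has two blocks of length $T$, with values $X\in\mathbb R^{m\times a}$ and $Y\in\mathbb R^{m\times a'}$, where $1\le a\le a'$, $a'\ge1000$ and $m\ge20000a$. If $ps\le(\eta/64)^2ma(L+1)$, then any output $y$ satisfies*
$$\mathbf P\big\{\|y-X^TY\|\le\tfrac14\sqrt{maa'}\big\}\le1/10.$$

*Proof.* Let $F$ list all states at the block boundaries, and put $D=(I-\operatorname{Cov}(Y\mid F))_+$. This is a test. By Lemmas 1.3 and 1.5, $\mathbf E\operatorname{tr}D\le\eta ma'$ and $\operatorname{def}(X\mid F)\le\eta ma$.

The matrix $t=X^TY/\sqrt m$ is isotropic with variance one. Stacking columns, it equals $J^TY$, where $J=I_{a'}\otimes X/\sqrt m$. Since $X$ and $Y$ are independent given $F$,
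$$I-\operatorname{Cov}(t\mid F,X)\preceq(I-J^TJ)+J^TDJ.$$

Each entry of $X^TX/m$ has variance at most $2/m$. Hence
$$\mathbf E\operatorname{tr}(I-J^TJ)_+\le a'\sqrt a\,\mathbf E\|I-X^TX/m\|\le aa'\sqrt{2a/m}\le aa'/100.$$
Let $\bar D$ be the average of the $a'$ diagonal $m\times m$ submatrices of $D$. Lemma 1.4(b), with the test $I_a\otimes\bar D$, gives
$$\mathbf E\operatorname{tr}J^TDJ=\frac{a'}m\mathbf E\operatorname{tr}X^T\bar DX\le\frac{a'}m(a\eta m+\eta ma)=aa'/100.$$
By Lemma 1.4(a), $\operatorname{def}(t\mid F)\le aa'/50$. Let $Q$ be the projection onto the span of $y$. Lemma 1.4(b) gives
$$\mathbf E\,t^TQt\le1+aa'/50\le0.021aa'.\tag{2}$$

Given $X$, the variable $\|t\|^2$ has mean $a'\|X\|^2/m$ and variance at most $2a'\|X^TX/m\|^2$. Its overall mean is $aa'$, and its overall variance is at most
$$3aa'+2aa'^2/m\le0.004(aa')^2.$$
So $\|t\|^2\ge9aa'/16$ with probability at least $0.97$.

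If this bound and the event in the lemma both hold, then $t^TQt\ge\|t\|^2-\|t-y/\sqrt m\|^2\ge aa'/2$. By (2), that has probability at most $0.042$. □

*Proof of Theorem 2.2.* Let $\eta=1/200$, and let $T=2400^{2L}$ be the largest such power not exceeding $nd'$. Then $L+1=\Omega(\log(nd'))$. Put
$$m=\lfloor\epsilon^{-2}/64\rfloor,\qquad a=\min\{d,\lfloor m/20000\rfloor\}.$$
We use two instances, each padded with zeros.

In the first, $A=\sqrt TX$ and $B=\sqrt TY$, as in Lemma 2.3 with $a'=d'$. With probability at least $0.99$, both $\|X\|^2\le2ma$ and $\|Y\|^2\le2md'$. A correct output then has
$$\|C/T-X^TY\|\le2\epsilon m\sqrt{ad'}\le\tfrac14\sqrt{mad'}.$$
The lemma implies $ps=\Omega(ma(L+1))$.

In the second, $A=I_a$ and $B=\sqrt TY$ for an $a\times d'$ block value $Y$. A correct output has $\|C/\sqrt T-Y\|\le\|Y\|/2$. Also $\|Y\|^2\ge ad'/2$ with probability at least $0.99$. So the projection $Q$ onto the span of $C$, viewed as a vector, satisfies $Y^TQY\ge3ad'/8$ with probability at least $1/2$. By Lemma 1.4(b), the deficit of $Y$ exceeds $\eta ad'$. Lemma 1.5 gives $ps=\Omega(ad'(L+1))$.

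Adding the two bounds proves the theorem. □

### 2.3 Lower Bounds for Longer Products

We next show that $k$ passes do not suffice to apply $k$ matrices to a vector, even approximately, without space comparable to one of the matrices.

**Theorem 2.4.** *Let $k\ge1$, $T=(240k)^{2L}$, and $n_0,\dots,n_k\ge h\ge10^4k^2$. Suppose the stream consists of blocks of length $T$ with values $Z_k,\dots,Z_1,Z_0$, in that order. Here $Z_0\in\mathbb R^{n_0}$, and for $j\ge1$ the matrix $Z_j$ is $n_j\times n_{j-1}$ and has at least $N$ entries. If a $k$-pass algorithm has*
$$s\le\frac{N(L+1)}{1280^2k^3},$$
*then its output $y$ satisfies*
$$\mathbf P\big\{\|y-Z_k\cdots Z_1Z_0\|\le\tfrac14\sqrt{n_1\cdots n_k}\,\|Z_0\|\big\}\le1/6.$$

*Proof.* Put $\eta=1/(20k)$, so that Lemma 1.5 applies to $Z_1,\dots,Z_k$. Set $w_{-1}=1$, and define
$$u_j=Z_jw_{j-1},\qquad w_j=u_j/\|u_j\|.$$
If $u_j=0$, let $w_j$ be a fixed unit vector.

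Given $Z_0,\dots,Z_{j-1}$, the coordinates of $u_j$ are independent, with mean zero, variance one and fourth moment at most $3$. Thus $u_j$ is isotropic, and $\|u_j\|^2/n_j$ has conditional mean one and conditional variance at most $2/h$.

Let $F_j$ consist of $w_0,\dots,w_{j-1}$ and all states at block boundaries up to the moment when pass $j+1$ is about to enter block $j$. For $j=k$, this moment is the end of the last pass.

**Claim.** *Every test $Q$ determined by $F_j$ satisfies*
$$\mathbf E\,w_j^TQw_j\le\frac{\mathbf E\operatorname{tr}Q}{n_j}+\delta_j,\qquad\text{where }\delta_j:=j\eta+(j+1)\sqrt{2/h}.$$

We have $w_j^TQw_j\le u_j^TQu_j/n_j+\big|1-\|u_j\|^2/n_j\big|$. By Lemma 1.4(b),
$$\mathbf E\,w_j^TQw_j\le\frac{\mathbf E\operatorname{tr}Q+\operatorname{def}(u_j\mid F_j)}{n_j}+\sqrt{2/h}.\tag{3}$$
For $j=0$, the block has not yet been read. The deficit is then zero, and the claim holds.

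Let $j\ge1$. Once values of $w_0,\dots,w_{j-1}$ are specified, the requirement that $Z_i$ takes $w_{i-1}$ to $w_i$ concerns block $i$ alone. So each event $F_j=f$ is still an intersection of one event per block, as in Lemma 1.3. The event for block $j$ involves only its entry and exit states in the first $j$ passes.

All of those states belong to $F_{j-1}$, because block $j$ precedes block $j-1$. Therefore
$$D:=(I-\operatorname{Cov}(Z_j\mid F_j))_+$$
is a test determined by $F_{j-1}$. By Lemmas 1.4(a) and 1.5, $\mathbf E\operatorname{tr}D\le\eta n_jn_{j-1}$.

Stacking the rows of $Z_j$, we have $u_j=J^TZ_j$ for $J=I_{n_j}\otimes w_{j-1}$. The matrix $J$ is determined by $F_j$, and $J^TJ=I$. Hence $I-\operatorname{Cov}(u_j\mid F_j)\preceq J^TDJ$.

Let $\bar D$ be the average of the $n_j$ diagonal $n_{j-1}\times n_{j-1}$ submatrices of $D$. It is a test determined by $F_{j-1}$, so by induction
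$$\frac{\operatorname{def}(u_j\mid F_j)}{n_j}\le\frac{\mathbf E\operatorname{tr}J^TDJ}{n_j}=\mathbf E\,w_{j-1}^T\bar Dw_{j-1}\le\eta+\delta_{j-1}.$$
Together with (3), this proves the claim.

The output is determined by $F_k$. If $Q$ projects onto its span, the claim gives $\mathbf E\,w_k^TQw_k\le1/h+\delta_k\le1/10$.

Put $v=Z_k\cdots Z_0$. The product $\prod_{j=1}^k(\|u_j\|^2/n_j)$ has mean one and second moment at most $(1+2/h)^k\le1.001$. Also $\mathbf P\{Z_0=0\}\le2/h$. By Chebyshev's inequality, with probability at least $0.99$,
$$\|v\|\ge\tfrac12\sqrt{n_1\cdots n_k}\,\|Z_0\|>0.$$
If this bound and the event in the theorem both hold, then $w_k=v/\|v\|$ and $\|y-v\|\le\|v\|/2$. It follows that $w_k^TQw_k\ge3/4$, which has probability at most $2/15$. Finally, $2/15+0.01<1/6$. □

## 3 Regression

Let $x^*$ be an optimal solution. By the Pythagorean theorem,
$$\|Ax-b\|^2=\Delta^2+\|A(x-x^*)\|^2.\tag{4}$$

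### 3.1 Upper Bounds

**Theorem 3.1.** *For any $M\ge d^2$ and integer $1\le q\le\log_4(1/\epsilon)$, Problem 1.1 can be solved with $O(M\log(nd))$ bits in*
$$\left\lceil\frac{d^2\epsilon^{-1/q}}M\right\rceil+2\sum_{i=0}^{q-2}\left\lceil\frac{2^{-i}d}{\epsilon M}\right\rceil$$
*passes.*

**Corollary 3.2.** *For every $p$, Problem 1.1 can be solved in $p$ passes with $O((d^2\epsilon^{-1/\lceil p/2\rceil}+d/\epsilon)\log(nd))$ bits.*

*Proof.* Take $q=\min\{\lceil p/2\rceil,\lfloor\log_4(1/\epsilon)\rfloor\}$ and $M=d^2\epsilon^{-1/q}+d/\epsilon$. There are $2q-1\le p$ passes. If $q<\lceil p/2\rceil$, then $\epsilon^{-1/q}\le16$. □

*Proof of Theorem 3.1.* Put $\beta=\epsilon^{1/(2q)}\le1/2$. Let $\nu=(nd)^{O(1)}$ be a known bound on $\|A\|$ and $\|b\|$.

**The algorithm.** Choose $R$ by (F2) for the column space of $[A\ b]$, with $\gamma=\beta/8$. It has $m_0=O(d\epsilon^{-1/q})$ columns. Split them into $\lceil d^2\epsilon^{-1/q}/M\rceil$ groups of $O(M/d)$ columns. For each group $R'$, use one pass to compute $R'^T[A\ b]$, and add its Gram matrix to a running total.

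The total is $[A\ b]^TRR^T[A\ b]$. It determines
$$H=\frac{A^TRR^TA}{m_0},\qquad x_1=\frac{H^-A^TRR^Tb}{m_0},\qquad\tilde\Delta^2=\frac{\|R^T(Ax_1-b)\|^2}{m_0}.$$
If $\tilde\Delta=0$, return $x_1$. Otherwise let $\tau$ be the largest power of two not exceeding $\min\{1,\sqrt\epsilon\,\tilde\Delta/(2\nu\sqrt d)\}$.

For $t=1,\dots,q-1$, put $i=q-1-t$ and do the following.

1. Round $x_t$ to $\tau z_t$ with $z_t\in\mathbb Z^d$, and write $r_t=b-\tau Az_t$.
2. Draw a fresh 4-wise independent sign matrix $S_t$ with $m_t=\lceil1280\cdot2^{-i}d/\epsilon\rceil$ columns. Split them into $\lceil2^{-i}d/(\epsilon M)\rceil$ groups of $O(M)$ columns.
3. For each group $S'$, use one pass to compute $y=S'^Tr_t/\tau$. Use another to add $A^TS'y$ to a running total.
4. Set $x_{t+1}=\tau z_t+H^-A^TS_tS_t^Tr_t/m_t$.

Return $x_q$.

**Accuracy.** Assume the event in (F2). Then $\Delta/2\le\tilde\Delta\le2\Delta$, and $x_1$ is exact if $\tilde\Delta=0$. Let $U$ be an orthonormal basis for the columns of $A$, and put $G=U^TRR^TU/m_0$. We have
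$$AH^-A^T=UG^{-1}U^T,\qquad\|G^{-1}\|_2\le2,\qquad\|I-G^{-1}\|_2\le\beta/4.$$

Write $A(x_t-x^*)=Ue_t$. We show by induction that $\|e_t\|\le\beta^t\Delta$. Since $b-Ax^*$ is orthogonal to $U$, (F2) gives
$$\|e_1\|=\|G^{-1}U^TRR^T(b-Ax^*)/m_0\|\le2\gamma\Delta\le\beta\Delta.$$

Rounding moves $Ax_t$ by at most $\nu\tau\sqrt d\le\sqrt\epsilon\,\Delta$. So the rounded error $e_t'=-U^Tr_t$ has norm at most $2\beta^t\Delta\le\Delta$, and $\|r_t\|^2\le2\Delta^2$. The update gives
$$e_{t+1}=(I-G^{-1})e_t'+G^{-1}\zeta_t,\qquad\zeta_t:=U^T(S_tS_t^T/m_t-I)r_t.$$
The induction therefore continues if $\|\zeta_t\|\le\beta^{t+1}\Delta/4$.

By (F1), $\mathbf E\|\zeta_t\|^2\le4d\Delta^2/m_t$. Since $\beta^{2t+2}\ge4^i\epsilon$, the required bound fails with probability at most $2^{-i}/20$. Including (F2), the total failure probability is at most $1/5$. On success $\|e_q\|^2\le\epsilon\Delta^2$, and (4) shows that the output is correct.

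**Space.** The nonzero eigenvalues of the integer matrix $m_0H$ have product at least one, so $\|H^-\|_2\le(nd)^{O(d)}$. If $\tilde\Delta\ne0$, then $m_0\tilde\Delta^2$ is a ratio of integer Gram determinants, so $1/\tau\le(nd)^{O(d)}$. Thus $z_t$ fits in $O(d^2\log(nd))$ bits.

Its coordinates may nevertheless be $d$ words long, and we cannot afford that length for each counter of $y$. On success, however, $r_t/\tau$ is an integer vector of norm at most $12\nu\sqrt{d/\epsilon}$. The final entries of $y$ are therefore integers of magnitude $(nd)^{O(1)}$. We accumulate them modulo a number exceeding twice that bound, and recover them at the end of the pass.

All other counters have $O(\log(nd))$ bits, and the seeds take $O(d\log(nd))$ bits. □

### 3.2 Lower Bounds for Regression

**Theorem 3.3.** *Every $p$-pass algorithm for Problem 1.1 uses*
$$\Omega\left(\left(\frac{d^2\epsilon^{-1/\lceil p/2\rceil}}{p^8}+\frac d{\epsilon p}\right)\log(nd)\right)$$
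*bits, with an absolute implied constant.*

*Proof.* In each instance, $T=K^L$ is the largest power of the relevant $K$ not exceeding $nd$. Thus $L+1\ge\log(nd)/\log K$. Unused rows and columns are zero, and we omit them. By (4), a correct output satisfies
$$\|A(x-x^*)\|^2\le3\epsilon\|b\|^2.\tag{5}$$

**The second term.** Let $m=\lfloor d/(768\epsilon)\rfloor$. Take $b=\sqrt TX$ and $A=\sqrt TY$, as in Lemma 2.3 with $a=1$ and $a'=d$. By (F3) and the Markov and Chebyshev inequalities, with probability at least $0.9$,
$$\|Y^TY/m-I\|_2\le1/100,\qquad\|Y^TX\|\le5\sqrt{md},\qquad\|X\|^2\le2m.$$
The normal equations then give $\|mx^*-Y^TX\|\le\sqrt{md}/8$. By (5), a correct output has
$$m\|x-x^*\|\le m\sqrt{12\epsilon}\le\sqrt{md}/8.$$
So $mx$ is within $\sqrt{md}/4$ of $Y^TX$ with probability more than $1/2$. Lemma 2.3 gives $s=\Omega(d\log(nd)/(\epsilon p))$.

**Two easy cases of the first term.** Put $q=\lceil p/2\rceil$ and $h=\lfloor d/(p+1)\rfloor$. If $h<10^4(2p)^2$, then $d=O(p^3)$, and the bound just proved implies the theorem. We therefore assume $h\ge10^4(2p)^2$.

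Let $C_2$ be a large absolute constant, chosen below, and suppose $\epsilon^{-1/q}\le C_2q^2$. Use the system
$$x_0=\sqrt TZ_0,\qquad\sqrt TZ_jx_{j-1}-x_j=0\quad(1\le j\le p),$$
with $x_j\in\mathbb R^h$ and the blocks ordered as in Theorem 2.4. The system is consistent, so a correct output determines $Z_p\cdots Z_0$ exactly. Theorem 2.4 gives
$$s=\Omega\left(\frac{h^2\log(nd)}{p^3\log(2p)}\right)=\Omega\left(\frac{d^2\epsilon^{-1/q}\log(nd)}{p^8}\right).$$

**Choosing the main instance.** Now suppose $\epsilon^{-1/q}>C_2q^2$. Let $m$ be the largest perfect square not exceeding $h\epsilon^{-1/q}/3072$, and put $\rho=\frac12\sqrt{h/m}$. Then
$$768\,\epsilon^{1/q}\le\rho^2\le3072\,\epsilon^{1/q}.$$
Put $C_1=\sqrt2C_0$. For large enough $C_2$, we obtain
$$\rho^{2q}\ge768\epsilon,\qquad e^4C_1^2q\rho\le1/200.\tag{6}$$

The stream has blocks $Z_{2q},\dots,Z_0$, in that order. Here $Z_0\in\mathbb R^h$, and $Z_{2i-1}=Y_i$ and $Z_{2i}=X_i^T$ for $m\times h$ matrices $X_i,Y_i$. The unknown is $x=(x_0,\dots,x_q)$, with each $x_i\in\mathbb R^h$.

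The residual $Ax-b$ consists of the vectors
$$\sqrt{mT}\,x_0-\sqrt TZ_0,\qquad\sqrt T(Y_ix_{i-1}-X_ix_i)\quad(1\le i\le q),\qquad\sqrt{mT}\,x_q.$$
The updates for $X_i$ are entered with their signs reversed. All entries are integers, since $m$ and $T$ are squares. There are $qm+2h\le d/\epsilon\le n$ rows.

**Properties of the optimal solution.** Let $g=Z_0/\sqrt m$ and $\bar g=(g,0,\dots,0)$. Put $B_i=[Y_i\ \ {-X_i}]$. Let $\Phi_i$ act as $\frac12(I-B_i^TB_i/m)$ on parts $i-1$ and $i$ of $x$, and as zero elsewhere. With $\Phi=\sum_i\Phi_i$,
$$A^TA=2mT(I-\Phi),\qquad A^Tb=mT\bar g,\qquad\|b\|^2=mT\|g\|^2.\tag{7}$$

The submatrix of $\Phi_i$ mapping part $i-1$ to part $i$ is $P_i=X_i^TY_i/(2m)$. It satisfies $\mathbf EP_i^TP_i=\rho^2I$. Define $z=P_q\cdots P_1g$.

**Lemma 3.4.** *With probability at least $0.99$, both $\|\Phi\|_2\le1/2$ and $\|2x_q^*-z\|\le\rho^q\|g\|/8$.*

*Proof.* Let $\mathcal G$ be the event that $\|\Phi_i\|_2\le C_1\rho$ for every $i$. By (F3), it fails with probability at most $2qe^{-2h}<0.001$. On $\mathcal G$, (6) gives $\|\Phi\|_2\le1/2$, and (7) gives
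$$2x^*=\sum_{k\ge0}\Phi^k\bar g.$$

Expand this sum into terms $\Phi_{i_k}\cdots\Phi_{i_1}\bar g$. A word $i_1\cdots i_k$ contributes to part $q$ only if it starts at $1$, ends at $q$, and has consecutive letters differing by at most one. The shortest such word is $1,2,\dots,q$, and it contributes $z$.

Consider words of length $q+j$, where $j\ge1$. Their number is at most the coefficient of $\lambda^j$ in $(1+\lambda+\lambda^2)^{q+j-1}$. Evaluating at $\lambda=1/q$ bounds this coefficient by
$$q^je^{2(q+j)/q}\le(e^4q)^j.$$
Every letter occurs in such a word, so at least $q-j$ letters occur exactly once. At most $2j$ positions hold repeated letters.

To bound the contribution of one word on $\mathcal G$, replace each $\Phi_i$ by zero whenever $\|\Phi_i\|_2>C_1\rho$. The matrices remain independent. At a position holding a repeated letter, the norm grows by a factor of at most $C_1\rho$.

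If the letter $i$ occurs once, all earlier letters are smaller and all later letters are larger. The incoming vector is then independent of $\Phi_i$ and supported on parts up to $i-1$. Only part $i$ of the outgoing vector is used afterwards. So we may replace $\Phi_i$ by its submatrix $P_i$, truncated in the same way. This multiplies the root mean square norm by at most $\rho$.

Given $g$, the word's contribution on $\mathcal G$ therefore has root mean square norm at most $\rho^{q+j}C_1^{2j}\|g\|$. Summing over words and using (6),
$$\mathbf E\big[\|2x_q^*-z\|^2\mathbf 1_{\mathcal G}\mid g\big]^{1/2}\le\rho^q\|g\|\sum_{j\ge1}(e^4C_1^2q\rho)^j\le\rho^q\|g\|/199.$$
Markov's inequality completes the proof, since $(8/199)^2<0.002$. □

**Completing the proof.** With probability at least $2/3-0.01$, the output is correct and the conclusions of Lemma 3.4 hold. By (5) and (7), we then have $\|x-x^*\|^2\le3\epsilon\|g\|^2$. By (6),
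$$\|2x_q-z\|\le\sqrt{12\epsilon}\,\|g\|+\rho^q\|g\|/8\le\rho^q\|g\|/4.$$
Multiply by $(2m)^q\sqrt m$. A fixed multiple $y$ of $x_q$ then satisfies
$$\|y-Z_{2q}\cdots Z_0\|\le\tfrac14(mh)^{q/2}\|Z_0\|.$$

This is the event of Theorem 2.4, with $k=2q$ and $N=mh$. If $p$ is odd, we add an idle pass. The event has probability more than $1/6$, so
$$s=\Omega\left(\frac{mh\log(nd)}{p^3\log(2p)}\right)=\Omega\left(\frac{d^2\epsilon^{-1/q}\log(nd)}{p^6}\right).$$
This covers the last case. □

**Corollary 3.5.** *Let $C_3$ be a sufficiently large constant, let $M\ge d^2$, and put $\Lambda=\ln(1/\epsilon)$. The least number of passes in which Problem 1.1 can be solved with $C_3M\log(nd)$ bits is*
$$\Theta\left(1+\frac d{\epsilon M}+\frac\Lambda{\ln(\Lambda M/d^2)}\right).$$
*The implied constants do not depend on $n,d,\epsilon$ or $M$.*

*Proof.* Put $\omega=M/d^2$. For the upper bound, apply Theorem 3.1 with $q=\lceil2\Lambda/\ln(\omega\Lambda)\rceil$. Then $\epsilon^{-1/q}\le\sqrt{\omega\Lambda}$, so the number of passes is at most
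$$\sqrt{\Lambda/\omega}+2q+4d/(\epsilon M).$$
The first term is at most $1$ if $\omega\ge\Lambda$. Otherwise it is at most $\sqrt\Lambda=O(\Lambda/\ln(\omega\Lambda))$.

For the lower bound, Theorem 3.3 gives both $p=\Omega(d/(\epsilon M))$ and $e^{\Lambda/p}=O(\omega p^8)$. If $p\le\Lambda$, the latter implies $\Lambda/p=O(\ln(\omega\Lambda))$. If $p>\Lambda$, that conclusion is immediate. □

### 3.3 Column-wise Updates

**Theorem 3.6.** *Suppose each entry appears once, and the columns of $[A\ b]$ arrive one at a time. Every $p$-pass algorithm for Problem 1.1 still uses $\Omega(d^2\epsilon^{-1/\lceil p/2\rceil}/p^8+d/(\epsilon p))$ bits.*

*Proof.* Use the instances of Theorem 3.3 with $T=1$ and $L=0$. Each block is now a single step, so the order of entries within it does not matter. In all but the main instance, different blocks occupy different columns, and it suffices to renumber the columns.

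Take the main instance with parameters $\lfloor d/2\rfloor$ and $3\epsilon$. Write $A=A_1+A_2$, where $A_2$ holds the matrices $Y_i$. With $\lambda=\lceil nd/\epsilon\rceil\ge\|A_2\|_2/\epsilon$, define
$$\tilde A=\begin{pmatrix}A_1&A_2\\ \lambda I&-\lambda I\end{pmatrix},\qquad\tilde b=\begin{pmatrix}b\\0\end{pmatrix}.$$
This instance fits in $n$ rows and $d$ columns, and its blocks occupy different columns. Its optimum is at most $\Delta$.

For any $\tilde x=(x,x')$,
$$\|Ax-b\|\le\|A_1x+A_2x'-b\|+\epsilon\lambda\|x-x'\|\le\sqrt{1+\epsilon^2}\,\|\tilde A\tilde x-\tilde b\|.$$
A $(1+\epsilon)$-approximate solution of the new instance therefore gives a $(1+3\epsilon)$-approximate solution of the old one. □

## A Proofs of Deficit Bounds

### A.1 One Time Scale

We first bound the deficit by mutual information.

**Lemma A.1.** *If $Z$ is a sum of $\ell$ independent uniform vectors in $\{-1,1\}^N$, then for any $F$,*
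$$\operatorname{def}(Z\mid F)\le11\,\ell\sqrt{N\,I(Z;F)}.$$

*Proof.* Rescale $Z$ to variance one, so that $\mathbf Ee^{\langle a,Z\rangle}\le e^{\|a\|^2/2}$ for every $a$. Fix a value $f$ of $F$. Write $\mathbf E_f$ for expectation given $F=f$, and let $\kappa$ be the relative entropy of this conditional law of $Z$ from the original law.

We show that every test $Q$ satisfies
$$\operatorname{tr}Q\big(I-\operatorname{Cov}(Z\mid F=f)\big)\le11\sqrt{N\kappa}.\tag{8}$$
The lemma then follows by Jensen's inequality, since $\kappa$ has mean $I(Z;F)$. The bound (8) is trivial if $\kappa=0$ or $\kappa>N$, so assume $0<\kappa\le N$.

We use the Donsker–Varadhan inequality $\mathbf E_f\phi\le\kappa+\ln\mathbf Ee^\phi$. With $\mu=\mathbf E_fZ$ and $\phi=\langle\mu,Z\rangle$, it gives $\|\mu\|^2\le2\kappa$.

Put $P=I-Q$, and define
$$\phi_1=N-\|Z\|^2,\qquad\phi_2=Z^TPZ-\operatorname{tr}P.$$
Let $0<\lambda\le1/4$. The coordinates of $Z$ are independent and satisfy $\mathbf Ee^{-\lambda Z_i^2}\le1-\lambda+\frac32\lambda^2$. Hence $\mathbf Ee^{\lambda\phi_1}\le e^{2\lambda^2N}$.

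For $\phi_2$ we linearize with an independent standard Gaussian vector $G$, as in [HKZ12]:
$$\mathbf Ee^{\lambda Z^TPZ}=\mathbf Ee^{\sqrt{2\lambda}\langle P^{1/2}G,Z\rangle}\le\mathbf Ee^{\lambda G^TPG}=\det(I-2\lambda P)^{-1/2}\le e^{\lambda\operatorname{tr}P+2\lambda^2N}.$$

Taking $\lambda=\frac14\sqrt{\kappa/N}$, we get for $i=1,2$
$$\mathbf E_f\phi_i\le\kappa/\lambda+2\lambda N=4.5\sqrt{N\kappa}.$$
The left side of (8) equals $\mathbf E_f(\phi_1+\phi_2)+\mu^TQ\mu$. It is therefore at most $9\sqrt{N\kappa}+2\kappa\le11\sqrt{N\kappa}$. □

### A.2 Proof of Lemma 1.5

Recall that $T=K^L$ and $Z=T^{-1/2}\sum_{i=1}^T\xi_i$. We prove that
$$\operatorname{def}(Z\mid F)\le32\sqrt{\frac{Nps}{L+1}}+\frac{6N}{\sqrt K}.\tag{9}$$
Under the hypotheses of the lemma, each term on the right is at most $\eta N/2$.

*Proof.* For $0\le i\le T$, let $\sigma_i$ list the states after step $i$ of the block in all $p$ passes. Thus $F=(\sigma_0,\sigma_T)$. Set $\sigma_i=\sigma_0$ for $i<0$, set $\sigma_i=\sigma_T$ for $i>T$, and set $\xi_i=0$ outside $\{1,\dots,T\}$. Write $\xi(a,b]=\sum_{a<i\le b}\xi_i$.

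Fix a scale $\ell=K^r$, where $0\le r\le L$, and a residue class modulo $\ell$. As $i$ runs over that class in $\{1,\dots,2T\}$, the intervals $(i-\ell,i]$ partition the block. Reveal the states at all these cuts and at the ends of the stream. Lemmas 1.3 and 1.4(a),(c) give
$$T\operatorname{def}(Z\mid F)\le\sum_{i\text{ in the class}}\operatorname{def}\big(\xi(i-\ell,i]\mid\sigma_{i-\ell},\sigma_i\big).$$
Summing over the $\ell$ classes,
$$\ell T\operatorname{def}(Z\mid F)\le\sum_{i=1}^{2T}\operatorname{def}\big(\xi(i-\ell,i]\mid\sigma_{i-\ell},\sigma_i\big).\tag{10}$$

We bound each term in (10). The list $\sigma_{i-\ell}$ is a function of $\sigma_0$ and the vectors $\xi_{\le i-\ell}$. By Lemma 1.4(a), we may therefore condition on $(\sigma_0,\sigma_i,\xi_{\le i-\ell})$ instead.

Next remove the last $\ell'=\lfloor\ell/K\rfloor$ steps from the sum. By Lemma 1.4(d), this costs at most $3N\ell/\sqrt K$. The remaining steps are independent of $\xi_{\le i-\ell}$. Lemma A.1 and data processing now bound the term by
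$$11\,\ell\sqrt{NI_{i,r}}+3N\ell/\sqrt K,\tag{11}$$
where
$$I_{i,r}:=I\big((\xi_j)_{i-\ell<j\le i-\ell'}\,;\ \sigma_0,\sigma_i\ \big|\ \xi_{\le i-\ell}\big).$$

For fixed $i$, the intervals used at the different scales are
$$(i-K^L,i-K^{L-1}],\ \dots,\ (i-K,i-1],\ (i-1,i].$$
They are consecutive and disjoint, and each $I_{i,r}$ conditions on all earlier steps. The chain rule gives
$$\sum_{r=0}^LI_{i,r}\le H(\sigma_0,\sigma_i)\le2ps.$$

Substitute (11) into (10), divide by $\ell T$, and average over the $L+1$ scales. By concavity of the square root,
$$\operatorname{def}(Z\mid F)\le22\sqrt{\frac{2Nps}{L+1}}+\frac{6N}{\sqrt K},$$
which implies (9). □
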